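# Veto Power with Indifferent Agents: Antichains, Codes, and Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional veto core has been proposed as a fairness guarantee for federated learning: a coalition of $t$ out of $n$ agents should be able to Pareto-improve on the chosen model with at most a $1-t/n$ fraction of all models. Utilities such as accuracy have ties, so a Pareto improvement may leave some members of the coalition indifferent. We ask how much veto power such coalitions can be given. Contrary to the published existence theorem, the answer is not $t/n$. It is exactly $1/\binom nt$. More generally, an assignment of veto powers can always be honored if and only if every antichain of coalitions has total power at most one. If at most $k$ members may be indifferent, we show that the optimal veto power is within a factor of two of the reciprocal of the size of an optimal constant-weight code, and that it has a phase transition at $k=t^2/n$. Finally, we show that a simple distributed algorithm gives veto power $t/n-\sqrt{k/n}$ for all $t$ and $k$ at once. This is positive exactly up to the transition.

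## 1. Introduction

In federated learning (FL), agents with different data must settle on one model. Chaudhury et al. (2024) proposed to judge that model by the *fraction of all models* that a coalition would rather have. Adapting a notion of Moulin (1981), they call a model stable if, for each coalition $T$, the Pareto improvements for $T$ fill less than a $1-|T|/n+\varepsilon$ fraction of the model space. The stable models form the *$\varepsilon$-proportional veto core* ($\varepsilon$-PVC). Their main theorem states that this core is non-empty whenever utilities are measurable.

Moving from elections to learning changes one assumption. Moulin's voters rank the candidates strictly, whereas a learning agent is often indifferent among large sets of models. Empirical accuracy takes finitely many values, and hinge losses and clipped losses have flat regions. A Pareto improvement for a coalition can therefore contain *bystanders*, members who neither gain nor lose.

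Forbidding bystanders has a real cost. The core would no longer imply approximate Pareto optimality, and a single indifferent member would void a coalition's complaint. This leads to our question:

*How much veto power can be guaranteed to a coalition when some of its members are bystanders?*

**Our approach.** We make the number $k$ of bystanders a parameter. Moulin's notion is $k=0$, and that of Chaudhury et al. is $k=|T|-1$. Suppose one coalition wants to move from $\theta$ to $x$ and another wants to move from $x$ to $\theta$. Their common members must all be indifferent, so the two coalitions share at most $k$ agents. Set families with small pairwise intersections are error-correcting codes. We show that codes are the only obstruction to veto power when $k=|T|-1$, and the only one up to a factor of two in general.

**Our results.** Write $t=|T|$.

1. *Arbitrary Pareto improvements.* The $\varepsilon$-PVC can be empty, even for three agents with smooth utilities. The correct existence theorem is an exact characterization: veto powers are feasible if and only if they sum to at most one on every antichain of coalitions (Theorem 1). The best guarantee that depends only on coalition size is $1/\binom nt$.
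2. *All numbers of bystanders at once.* A single model gives veto power $\binom{t}{k+1}/\binom{n}{k+1}$ for all $T$ and $k$. This runs from Moulin's $t/n$ to $1/\binom nt$, and no value can be raised without giving up the latter guarantee (Theorem 2).
3. *Veto power and codes.* Codes determine the feasibility of every veto function up to a factor of two, and this factor is optimal (Theorem 3). Let $V$ be the best veto power for given $n,t,k$, and let $A$ be the largest size of a binary code of length $n$, constant weight $t$ and distance at least $2(t-k)$. Then $A\le 1/V\le A+\min\{A,n\}$. We also determine $1/(1-V)$ to within an additive one (Theorem 4).
4. *An algorithm.* A distributed rule, `Spread-Veto`, gives veto power $t/n-\sqrt{k/n}$ for all $T$ and $k$ (Theorem 5). This is positive whenever $k<t^2/n$. Once $k$ exceeds $t^2/n$ by a constant fraction of $n$, every guarantee is exponentially small in $n$ (Corollary 1).

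For example, take 70 agents out of 100. If any number of them may be bystanders, their optimal veto power is about $3\cdot10^{-26}$, rather than $0.7$. If at most four may be bystanders, `Spread-Veto` gives them $0.5$.

### 1.1. Related work

Moulin (1981; 1982) introduced the proportional veto core. For strict rankings he proved that it is non-empty and that proportional veto power is optimal. Moulin & Peleg (1982) studied the stability of more general distributions of power. Ianovski & Kondratev (2021) and Kizilkaya & Kempe (2023) gave rules in which all voters veto simultaneously, and our algorithm builds on theirs.

For infinite sets of alternatives, Alamdari et al. (2024) and Chooi et al. (2026) require every member of a blocking coalition to gain strictly. Our counterexample does not affect existence under their definition, which is the case $k=0$ of Theorems 2 and 5. Our reduction to finite instances follows the sampling argument of Chooi et al. Other recent work extends the veto core to committees (Aziz et al., 2026), rankings (Micha & Kizilkaya, 2026) and collective consent (Dong et al., 2026).

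The closest work on ties is by Halpern et al. (2025). They observe that breaking the ties in approval ballots and then applying Moulin's theorem can elect a candidate whom nobody approves. They propose a different axiom for approval ballots and find an optimal scoring rule for it. We keep the blocking definition and allow arbitrary ties. Our algorithm also meets their guarantee (Remark 2). Tchantcho et al. (2010) characterize non-emptiness of the core in voting games with abstention, where a single better alternative suffices to block. We know of no earlier determination of veto power in the presence of bystanders.

Our combinatorial tools are classical: Dilworth's theorem, Lubell's random chains, the greedy argument behind the Caro–Wei bound, and reweighting in the manner of Motzkin & Straus (1965). The value $t^2/n$ is the threshold in Johnson's (1962) bound for codes.

## 2. Theoretical Guarantees

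An *instance* consists of agents $[n]$, a probability space $(P,\mu)$ of models, and measurable utilities $u_i:P\to[0,1]$. The main example is normalized Lebesgue measure on a subset of $\mathbb R^N$. An instance is *finite* if $P$ is finite and every model has positive mass. Every finite instance can be realized on $[0,1]$ by step functions.

### 2.1. Infeasibility of Proportional Veto Power

A model $x$ is a *Pareto improvement* on $\theta$ for $T$ if $u_i(x)\ge u_i(\theta)$ for all $i\in T$, with at least one strict inequality. The $\varepsilon$-PVC consists of the models $\theta$ whose Pareto improvements have measure less than $1-|T|/n+\varepsilon$ for every $T$. Theorem 1 of Chaudhury et al. (2024) asserts that it is non-empty for every $\varepsilon\in(0,1/n)$.

**Example 1.** There are $n\ge3$ classes, and agent $i$ holds data only from class $i$. A model is a vector of scores in $P=[0,1]^n$. It always predicts the class with the highest score, with ties broken by index. Utility is accuracy.

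Suppose $\theta$ predicts class $j$. Then all agents in $T=[n]\setminus\{j\}$ have utility zero, and every model that predicts another class is a Pareto improvement for $T$. These models have measure $1-1/n$. Hence the $\varepsilon$-PVC is empty for every $\varepsilon\le 1-2/n$.

The gap in the published proof is a single step. The proof shows that an improving model was not vetoed by a member who strictly gains from it, and concludes that it was not vetoed by any member. A bystander may have vetoed it. The theorem does hold when all level sets of the utilities have measure zero, because almost every Pareto improvement is then strict for all members.

### 2.2. Definition of Veto Functions with Bystanders

**Definition 1 (Claims).** A *claim* is a pair $c=(T,k)$ with $\emptyset\ne T\subseteq[n]$ and $0\le k<|T|$. For a model $\theta$, let

$$D_c(\theta)=\{x\in P:\ u_i(x)\ge u_i(\theta)\text{ for all }i\in T,\text{ with equality for at most }k\text{ members}\},$$

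and let $N_c(\theta)=P\setminus D_c(\theta)$. A claim with $k=|T|-1$ is a *Pareto claim*.

Note that $\theta\in N_c(\theta)$. The bystanders may differ from one $x\in D_c(\theta)$ to another. For a Pareto claim, $D_c(\theta)$ is the set of Pareto improvements for $T$.

**Definition 2 (Feasibility).** A *veto function* $v$ assigns a number in $[0,1]$ to each claim. A model $\theta$ is *$v$-stable with slack $\varepsilon$* if

$$\mu(N_c(\theta))\ge v(c)-\varepsilon\quad\text{for every claim }c.$$

It is *$v$-stable* if this holds with $\varepsilon=0$. The function $v$ is *feasible* if every instance has a $v$-stable model with slack $\varepsilon$ for every $\varepsilon>0$.

If we specify $v$ on only some claims, it is zero on the others. The following lemma, proved in Appendix A, lets us work with finite instances.

**Lemma 1.** *A veto function $v$ is feasible if and only if every finite instance has a $v$-stable model.*

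### 2.3. Properties of Feasible Veto Functions

**Feasible veto functions have small weight on codes.** The next definition generalizes the family of coalitions in Example 1.

**Definition 3 (Codes).** A set of claims $(T_1,k_1),\dots,(T_M,k_M)$ is a *code* if $|T_a\cap T_b|\le\min\{k_a,k_b\}$ whenever $a\ne b$. Its *weight* under $v$ is $\sum_a v(T_a,k_a)$.

**Proposition 1.** *If some code has weight greater than one, then $v$ is infeasible. This remains true if only $C^\infty$ utilities on $P=[0,1]$ are allowed.*

*Proof.* Discard the claims of value zero. Let $v_1,\dots,v_M$ be the remaining values, and let $W>1$ be their sum. Divide $[0,1]$ into consecutive closed intervals $I_a$ of lengths $v_a/W$. Let $\varphi_a:[0,1]\to[0,1]$ be smooth and positive exactly on the open interval between the endpoints of $I_a$. Set

$$u_i=\sum_{a:\ i\notin T_a}\varphi_a .$$

Let $\theta\in I_a$. Every member of $T_a$ has utility zero at $\theta$. If $x$ is interior to $I_b$ with $b\ne a$, the members of $T_a\setminus T_b$ strictly gain at $x$. The others are indifferent, and there are $|T_a\cap T_b|\le k_a$ of them. Thus $\mu(N_{(T_a,k_a)}(\theta))\le v_a/W$. No model is stable with slack less than $(1-1/W)\min_a v_a$. □

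The Pareto claims of the coalitions of size $n-1$ form a code. For $n\ge3$ its weight under proportional veto power is $n-1>1$. The failure in Example 1 therefore also occurs with smooth utilities.

**Bystanders cannot count for more than abstainers.** The second obstruction is the usual cyclic profile with indifferent agents added.

**Example 2.** Fix $0\le k<t<n$, and put $h=n-k$ and $g=t-k$. Let $P=\mathbb Z_h$ with the uniform measure. Index $h$ of the agents by $\mathbb Z_h$, with $u_i(x)=((x-i)\bmod h)/h$. The other $k$ agents have constant utility.

Given $\theta$, the $g$ agents $\theta-g+1,\dots,\theta$ strictly prefer each of $\theta+1,\dots,\theta+h-g$ to $\theta$. Together with the $k$ constant agents they form a coalition $T$ of size $t$ with

$$\mu(N_{(T,k)}(\theta))\le \frac gh=\frac{t-k}{n-k}.$$

### 2.4. Existence of Stable Models

Our first main result says that, for Pareto improvements, Proposition 1 describes the only obstruction. An *antichain* is a family of sets none of which contains another. For a Pareto claim we write $v(T)$ in place of $v(T,|T|-1)$.

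**Theorem 1.** *A veto function $v$ on Pareto claims is feasible if and only if*

$$\sum_{T\in\mathcal A}v(T)\le1\quad\text{for every antichain }\mathcal A\text{ of coalitions.}$$

*In particular, if $v(T)$ depends only on $|T|$, then $v$ is feasible if and only if $v(T)\le 1/\binom n{|T|}$ for all $T$.*

The optimal size-based guarantee has a unique best extension to all claims.

**Theorem 2.** *The veto function*

$$v_{\rm bin}(T,k)=\binom{|T|}{k+1}\Big/\binom n{k+1}$$

*is feasible. Moreover, if a feasible $v$ gives every Pareto claim the value $1/\binom n{|T|}$, then $v\le v_{\rm bin}$ on all claims.*

Both proofs run Moulin's sequential veto on an auxiliary electorate. We choose the electorate so that an improvement with bystanders is a strict improvement for many auxiliary voters. We include the short proof of the weighted form of sequential veto that we need.

**Lemma 2 (Sequential veto).** *Let $(P,\mu)$ be finite. Take finitely many voters with complete, transitive preferences on $P$ and nonnegative weights summing to one. Then some model $\theta$ has the following property: if voters of total weight $w$ all strictly prefer every model in a set $D$ to $\theta$, then $\mu(P\setminus D)\ge w$.*

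*Proof.* Regard $\mu(x)$ as a divisible stock of model $x$. The voters take turns. Each removes an amount equal to its weight, always drawing from a least preferred model that is still in stock. Let $\theta$ be the model that runs out last. Since $\theta$ is available until the end, no voter draws from a model that it strictly prefers to $\theta$. The voters in the statement therefore draw their entire weight from $P\setminus D$. □

*Proof of Theorem 1.* Pareto claims form a code exactly when their coalitions form an antichain. Necessity thus follows from Proposition 1.

For sufficiency, fix a finite instance and a positive integer $M$. Form a partially ordered set with $\lfloor Mv(T)\rfloor$ copies of each coalition $T$, where a copy of $T$ lies below a copy of $T'$ if $T\subsetneq T'$. By hypothesis, every antichain of this poset has at most $M$ elements. Dilworth's (1950) theorem states that such a poset can be partitioned into $M$ chains, some possibly empty. Copies of the same coalition are incomparable, so $T$ occurs in exactly $\lfloor Mv(T)\rfloor$ of the chains.

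For each chain $T_1\subsetneq\dots\subsetneq T_r$, create a voter of weight $1/M$ who compares models lexicographically by the vector

$$\Big(\sum_{i\in T_1}u_i(x),\ \dots,\ \sum_{i\in T_r}u_i(x)\Big).$$

An empty chain gives a voter who is indifferent among all models. Let $\theta$ be the model from Lemma 2.

Suppose $x$ is a Pareto improvement on $\theta$ for $T_j$. Passing from $\theta$ to $x$ lowers none of the first $j$ coordinates and raises the $j$th. So every voter whose chain contains $T$ strictly prefers every Pareto improvement for $T$ to $\theta$. Lemma 2 gives

$$\mu(N_{(T,|T|-1)}(\theta))\ge\lfloor Mv(T)\rfloor/M\ge v(T)-1/M .$$

Since $P$ is finite, some $\theta$ occurs for infinitely many $M$, and that model is $v$-stable. By Lemma 1, $v$ is feasible.

For the last assertion, the coalitions of size $t$ form an antichain, which forces $v(T)\le1/\binom nt$. The converse follows from the LYM inequality, which states that $\sum_{T\in\mathcal A}1/\binom n{|T|}\le1$ for every antichain $\mathcal A$ (Lubell, 1966). □

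*Proof of Theorem 2.* Fix a finite instance. For each ordering $\pi$ of the agents, create a voter of weight $1/n!$ who compares models lexicographically by $(u_{\pi(1)}(x),\dots,u_{\pi(n)}(x))$. Let $\theta$ be the model from Lemma 2.

Let $x\in D_{(T,k)}(\theta)$, and suppose that $\pi(1),\dots,\pi(k+1)$ all belong to $T$. None of these agents loses at $x$, and at most $k$ of them are indifferent. So voter $\pi$ strictly prefers $x$ to $\theta$. Such orderings have total weight $v_{\rm bin}(T,k)$. Hence $\theta$ is $v_{\rm bin}$-stable, and Lemma 1 gives feasibility.

Now let $v$ be as in the second assertion, and fix a claim $(T,k)$. Consider this claim together with all Pareto claims $(R,k)$ such that $|R|=k+1$ and $R\not\subseteq T$. Any two of these coalitions share at most $k$ agents, so the claims form a code. Proposition 1 gives

$$v(T,k)+\frac{\binom n{k+1}-\binom{|T|}{k+1}}{\binom n{k+1}}\le1,$$

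which says that $v(T,k)\le v_{\rm bin}(T,k)$. □

**Remark 1.** One could instead require a fixed non-empty set $G\subseteq T$ to gain strictly from every improving model. The model in the proof of Theorem 2 is optimal for this variant too. Voter $\pi$ strictly prefers all such improvements whenever some member of $G$ precedes every agent outside $T$. This gives veto power $|G|/(|G|+n-|T|)$, and Example 2 matches it. For $|G|=1$ and $1<|T|<n$, the value is again smaller than $|T|/n$.

### 2.5. Optimal Veto Power and Constant-Weight Codes

A designer may prefer to drop the small guarantees for Pareto claims in exchange for stronger guarantees when bystanders are few. The next theorem describes all such trade-offs up to a factor of two.

**Theorem 3.** *Let $v$ be any veto function, and let $W$ be the largest weight of a code. If $W>1$, then $v$ is infeasible. If $W\le1/2$, then $v$ is feasible. Neither constant can be improved.*

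*Proof.* The first assertion is Proposition 1. For the second, suppose some finite instance has no $v$-stable model. For each $\theta$, choose a violated claim $c(\theta)=(T(\theta),k(\theta))$ and write $N(\theta)=N_{c(\theta)}(\theta)$. Thus $\mu(N(\theta))<v(c(\theta))$.

Suppose $x\notin N(\theta)$ and $\theta\notin N(x)$. Each agent in $T(\theta)\cap T(x)$ weakly prefers each of the two models to the other, and so is indifferent between them. Therefore

$$|T(\theta)\cap T(x)|\le\min\{k(\theta),k(x)\}.\tag{1}$$

In particular, $c(\theta)\ne c(x)$.

We now select models greedily, starting from $Q=P$. For $\theta\in Q$, let $N^-(\theta)=\{x\in Q:\theta\in N(x)\}$. Counting pairs in two ways gives

$$\sum_{\theta\in Q}\mu(\theta)\,\mu(N^-(\theta))=\sum_{\theta\in Q}\mu(\theta)\,\mu(N(\theta)\cap Q).$$

So some $\theta\in Q$ has $\mu(N^-(\theta))\le\mu(N(\theta))$. Select it and delete $N(\theta)\cup N^-(\theta)$ from $Q$. The deleted set contains $\theta$ and has mass less than $2v(c(\theta))$. Repeat until $Q$ is empty.

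By (1), the claims of the selected models form a code. The total deleted mass is one, so this code has weight greater than $1/2$. This proves the second assertion.

Theorem 1 provides feasible functions with $W=1$. For the other constant, let $n\ge3$ be odd and $t=(n+1)/2$. Give every claim $(T,0)$ with $|T|=t$ a value slightly above $t/n$. This is infeasible by Example 2. Any two of these coalitions intersect, so a code contains at most one of these claims. Hence $W$ can be made arbitrarily close to $1/2$ by taking $n$ large. □

For a single coalition size we can be more precise. For $0\le k<t<n$, let $V(n,t,k)$ be the largest value that can feasibly be given to all claims $(T,k)$ with $|T|=t$. The maximum exists because Definition 2 allows arbitrarily small slack.

Let $A(n,t,k)$ be the largest number of $t$-subsets of $[n]$ with pairwise intersections of size at most $k$. Equivalently, it is the largest size of a binary code of length $n$, constant weight $t$ and minimum distance at least $2(t-k)$.

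**Theorem 4.** *Write $V=V(n,t,k)$ and $A=A(n,t,k)$. Then*

$$\text{(i)}\quad A\le\frac1V\le A+\min\{A,n\},\qquad\qquad\text{(ii)}\quad \frac{t-k}{n-t}\le\frac1{1-V}\le\frac{t-k}{n-t}+1 .$$

Part (i) gives $V=(1-o(1))/A$ whenever $A/n\to\infty$. Part (ii) is most informative for large coalitions. When the members who gain far outnumber the outsiders, it says that the improving models can be confined to measure $(1+o(1))\frac{n-t}{t-k}$, and to no less.

*Proof.* Theorem 3 gives $A\le1/V\le2A$, and Example 2 gives the upper bound in (ii). Two inequalities remain. For each, we use Lemma 1 and argue by contradiction. We take a finite instance in which every model $\theta$ has a violated claim $(T(\theta),k)$ with $|T(\theta)|=t$, and write $D(\theta)$ and $N(\theta)$ for the corresponding sets.

*The bound $1/V\le A+n$.* Suppose that $\mu(N(\theta))<1/(A+n)$ for all $\theta$. Let $S_i=\{\theta:i\in T(\theta)\}$. For each non-empty $S_i$, choose $\theta_i\in S_i$ maximizing $u_i$. Let $Y=P\setminus\bigcup_iN(\theta_i)$.

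If $x\in Y\cap S_i$, then $x\in D(\theta_i)$. Hence $u_i(x)\ge u_i(\theta_i)$, and equality holds by the choice of $\theta_i$. So for $x,y\in Y$, every agent in $T(x)\cap T(y)$ is indifferent between $x$ and $y$. If there are more than $k$ such agents, then $x\in N(y)$.

Take an inclusion-maximal $Z\subseteq Y$ such that the coalitions of distinct models in $Z$ share at most $k$ agents. Then $|Z|\le A$, and maximality gives $Y\subseteq\bigcup_{y\in Z}N(y)$. Thus $P$ is covered by at most $A+n$ sets, each of measure less than $1/(A+n)$. This is a contradiction.

*The bound $1-V\le s/g$, where $s=n-t$ and $g=t-k$.* Suppose that $\mu(D(\theta))>s/g$ for all $\theta$. We first replace $\mu$ by an extremal measure. For a probability vector $\nu$ on $P$, put

$$f(\nu)=\min_{\theta\in\operatorname{supp}\nu}\nu(D(\theta)).$$

This function attains its maximum. Indeed, for each non-empty $Q\subseteq P$, maximize the continuous function $\min_{\theta\in Q}\nu(D(\theta))$ over the vectors with $\nu(Q)=1$, and then take the best $Q$. Let $\nu$ be a maximizer of $f$, let $Q$ be its support, and let $b=f(\nu)\ge f(\mu)>s/g$.

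For each agent $i$, let $E_i=\{\theta\in Q:i\notin T(\theta)\}$, and let $C_i$ be the set of maximizers of $u_i$ on $Q\setminus E_i$. We claim that

$$1-\nu(C_i)\le\nu(E_i)/b.\tag{2}$$

If $E_i=Q$, this holds because $b\le1$. Otherwise $C_i$ is non-empty. For $\theta\in C_i$, agent $i$ weakly prefers every model in $D(\theta)$ to $\theta$, so $D(\theta)\cap Q\subseteq C_i\cup E_i$. Hence $\nu(D(\theta)\cap C_i)\ge b-\nu(E_i)$. Conditioning $\nu$ on $C_i$ cannot increase $f$, so

$$\frac{b-\nu(E_i)}{\nu(C_i)}\le f\big(\nu(\cdot\mid C_i)\big)\le b .$$

This rearranges to (2).

Every model in $Q$ lies in exactly $s$ of the sets $E_i$, so $\sum_i\nu(E_i)=s$. Summing (2) over $i$ shows that some $\theta\in Q$ lies outside $C_i$ for at most $s/b$ agents $i$. The $s$ agents outside $T(\theta)$ are among them. So at most $s/b-s$ members of $T(\theta)$ have $\theta\notin C_i$.

Since $b>0$, we can pick $x\in D(\theta)\cap Q$. An agent with $\theta\in C_i$ can strictly prefer $x$ to $\theta$ only if $x\in E_i$, which holds for just $s$ agents. Therefore at most $(s/b-s)+s=s/b<g$ members of $T(\theta)$ strictly prefer $x$. This contradicts $x\in D(\theta)$. □

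Theorems 2 and 4 give the exact value whenever a Steiner system exists, that is, a family of $t$-sets covering every $(k+1)$-set exactly once. Such a family has $\binom n{k+1}/\binom t{k+1}$ members, and any two share at most $k$ agents. Hence

$$V(n,t,k)=\binom t{k+1}\Big/\binom n{k+1}.$$

For instance, the Fano plane gives $V(7,3,1)=1/7$, and the Witt design gives $V(24,8,4)=1/759$.

## 3. `Spread-Veto`: An Algorithm That Tolerates Bystanders

We now give a single rule that stays close to proportional veto power when bystanders are few. Its input is a finite weighted set of $m$ models. This can be the representative set built by `Rank-Core-Fed` (Chaudhury et al., 2024). It can also be a random sample from $P$, in which case the guarantee extends to the whole model space with small slack (Appendix A).

The rule is veto by consumption (Ianovski & Kondratev, 2021), with each agent spreading its veto evenly over its least preferred remaining models. This is the natural way to extend that rule to ties, and our contribution is the analysis. The rule takes at most $m$ rounds, and the server needs only the sum of the agents' messages in each round.

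---

**Algorithm 1** `Spread-Veto`

**Input:** A finite set $P$ of models with positive weights $\mu$ summing to one.

1. Set $Q\leftarrow P$, and $L(x)\leftarrow0$ for all $x\in P$.
2. While $Q\ne\emptyset$:
   - Each agent $i$ finds the set $C_i$ of minimizers of $u_i$ on $Q$ and sends $r_i=\mathbf 1_{C_i}/\mu(C_i)$.
   - The server computes $r=\sum_ir_i$ and $\tau=\min_{x:\,r(x)>0}\,(n-L(x))/r(x)$.
   - The server sets $L\leftarrow L+\tau r$ and removes from $Q$ every model $x$ with $L(x)=n$.
3. Return any model $\theta$ removed in the last round.

---

**Theorem 5.** *For every claim $(T,k)$, the output $\theta$ of* `Spread-Veto` *satisfies*

$$\mu(N_{(T,k)}(\theta))\ge\frac{|T|}n-\sqrt{\frac kn}.$$

*Proof.* Let $\ell_i(x)$ be the sum of $\tau r_i(x)$ over all rounds. Since $\sum_x\mu(x)r_i(x)=1$ in each round, the quantity $\sum_x\mu(x)\ell_i(x)$ is the same for all agents. At termination $L\equiv n$. Therefore

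$$\sum_i\ell_i(x)=n\quad\text{for all }x,\qquad\quad\sum_x\mu(x)\ell_i(x)=1\quad\text{for all }i.\tag{3}$$

The model $\theta$ belongs to $Q$ at the start of every round. If $u_i(x)>u_i(\theta)$, then $x$ is never in $C_i$, so $\ell_i(x)=0$. If $u_i(x)=u_i(\theta)$, then $\theta\in C_i$ whenever $x\in C_i$, so $\ell_i(x)\le\ell_i(\theta)$.

Let $D=D_{(T,k)}(\theta)$. For $i\in T$, put

$$y_i=\sum_{x\in D}\mu(x)\ell_i(x),\qquad q_i=\mu(\{x\in D:u_i(x)=u_i(\theta)\}).$$

We have $y_i\le1$ by (3), and $y_i\le\ell_i(\theta)q_i$ by the previous paragraph. Multiplying the two bounds gives $y_i\le\sqrt{\ell_i(\theta)q_i}$. Each model in $D$ has at most $k$ bystanders, so $\sum_{i\in T}q_i\le k$. By Cauchy–Schwarz and (3),

$$\sum_{i\in T}y_i\le\Big(\sum_{i\in T}\ell_i(\theta)\Big)^{1/2}\Big(\sum_{i\in T}q_i\Big)^{1/2}\le\sqrt{nk}.$$

Using (3) once more,

$$|T|=\sum_{x\notin D}\mu(x)\sum_{i\in T}\ell_i(x)+\sum_{i\in T}y_i\le n\,\mu(P\setminus D)+\sqrt{nk}.$$

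Dividing by $n$ completes the proof. □

For $k=0$ this is the full proportional guarantee. The bound reaches zero at $k=t^2/n$. No rule can give substantial veto power much beyond that point, even if it is tailored to a single pair $(t,k)$.

**Corollary 1 (Phase transition).** *Let $0\le k<t<n$.*

(i) *If $k<t^2/n$, then $V(n,t,k)\ge t/n-\sqrt{k/n}>0$.*

(ii) *If $k\ge t^2/n$, then $V(n,t,k)\le\exp\big(-2(k-t^2/n)^2/t\big)$.*

*In particular, let $n\to\infty$ with $t/n\to\alpha\in(0,1)$ and $k/n\to\eta$. The optimal veto power stays bounded away from zero if $\eta<\alpha^2$, and it decays exponentially in $n$ if $\eta>\alpha^2$.*

*Proof.* Part (i) follows from Theorem 5 and Lemma 1. For (ii) we use the Gilbert–Varshamov argument. Let $p$ denote the stated bound. The intersection of a fixed $t$-set with a uniformly random $t$-set has mean size $t^2/n$. By Hoeffding's (1963) inequality for sampling without replacement, its size exceeds $k$ with probability at most $p$. If we build a code greedily, each chosen set therefore rules out at most a $p$ fraction of all $t$-sets, including itself. Hence $A\ge1/p$, and Theorem 4 gives $V\le p$. □

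**Remark 2.** Suppose all utilities lie in $\{0,1\}$, and let $a_i$ be the measure of the models that agent $i$ approves. If $u_i(\theta)=0$, the proof of Theorem 5 gives $1\le(1-a_i)\ell_i(\theta)$. By (3), for every $a\in(0,1)$, at most $(1-a)n$ agents with $a_i\ge a$ disapprove $\theta$. This is the optimal flexible-voter representation guarantee of Halpern et al. (2025). Thus the same rule meets Moulin's guarantee on rankings and theirs on approval ballots.

## 4. Discussion

With strict preferences, proportional veto power is the single best guarantee that depends only on coalition size. With ties, a designer has to choose. One option is to protect every Pareto improvement as strongly as possible, and Theorem 2 then identifies the best guarantee for every other claim. Another is to keep nearly proportional power for coalitions with few bystanders, as `Spread-Veto` does. By Theorem 2, no rule can do both wherever $t/n-\sqrt{k/n}$ exceeds $v_{\rm bin}$. Our results concern the worst case, and we have not evaluated either rule on trained networks.

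Two questions remain open. First, we have not determined $V(n,t,k)$ exactly for all parameters. By Theorem 4, even finding its exponential rate above the transition is equivalent to finding the optimal rate of constant-weight codes, a long-standing problem in coding theory. An exact formula below the transition may be within reach.

Second, Theorem 5 has the right threshold, but we do not know whether its square-root loss is necessary for small $k$. A natural candidate for a stronger feasible veto function is $\max\{0,\ t/n-k/t\}$, the coalition's share of the population minus the share of its members who are bystanders.

## References

Alamdari, P. A., Ebadian, S., and Procaccia, A. D. Policy aggregation. In *NeurIPS*, 2024. arXiv:2411.03651.

Aziz, H., Guo, Y., and Lederer, P. Veto proportionality in multiwinner voting with ranked preferences. arXiv:2611.19353, 2026.

Chaudhury, B. R., Murhekar, A., Yuan, Z., Li, B., Mehta, R., and Procaccia, A. D. Fair federated learning via the proportional veto core. In *ICML*, PMLR 235, pp. 42245–42257, 2024.

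Chooi, J., Gölz, P., Procaccia, A. D., Schiffer, B., and Zhang, S. Finding common ground in a sea of alternatives. arXiv:2603.16751, 2026.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1):161–166, 1950.

Dong, C., Kraiczy, S., Vasishta, R., Brill, M., Holliday, W. H., and Boehmer, N. Where should society draw the line? A social choice approach to collective consent. arXiv:2609.10759, 2026.

Halpern, D., Procaccia, A. D., and Suksompong, W. The proportional veto principle for approval ballots. arXiv:2505.01395, 2025.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Ianovski, E. and Kondratev, A. Y. Computing the proportional veto core. In *AAAI*, pp. 5489–5496, 2021.

Johnson, S. M. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8(3):203–207, 1962.

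Kizilkaya, F. E. and Kempe, D. Generalized veto core and a practical voting rule with optimal metric distortion. In *EC*, 2023.

Lubell, D. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1(2):299, 1966.

Micha, E. and Kizilkaya, F. E. Proportional representation for almost-solid coalitions and the proportional veto core for rankings. arXiv:2611.25677, 2026.

Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

Moulin, H. The proportional veto principle. *The Review of Economic Studies*, 48(3):407–416, 1981.

Moulin, H. Voting with proportional veto power. *Econometrica*, 50(1):145–162, 1982.

Moulin, H. and Peleg, B. Cores of effectivity functions and implementation theory. *Journal of Mathematical Economics*, 10(1):115–145, 1982.

Tchantcho, B., Diffo Lambo, L., Pongou, R., and Moulen, J. On the equilibrium of voting games with abstention and several levels of approval. *Social Choice and Welfare*, 34:379–396, 2010.

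## A. Reduction to Finite Instances

*Proof of Lemma 1.* Suppose $v$ is feasible. In a finite instance, some model is stable with slack $1/j$ for infinitely many $j$. That model is $v$-stable.

Conversely, suppose every finite instance has a $v$-stable model. Fix any instance and any $\varepsilon\in(0,1)$. Draw $x_1,\dots,x_m$ independently from $\mu$, where $m\ge2/\varepsilon$. Treat the draws as a finite instance with the uniform measure $\hat\mu$, counting repeated draws as distinct models.

Fix an index $j$ and a claim $c$, and condition on $x_j$. By Hoeffding's inequality, the fraction of the other $m-1$ draws that lie in $N_c(x_j)$ exceeds $\mu(N_c(x_j))+\varepsilon/2$ with probability at most $e^{-(m-1)\varepsilon^2/2}$. Including $x_j$ itself raises this fraction by at most $1/m\le\varepsilon/2$. There are fewer than $n2^n$ claims. So with probability at least $1-mn2^ne^{-(m-1)\varepsilon^2/2}$,

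$$\mu(N_c(x_j))\ge\hat\mu(N_c(x_j))-\varepsilon\quad\text{for all }j\text{ and }c.$$

This probability is positive for large $m$. On this event, every $v$-stable model of the sample is $v$-stable with slack $\varepsilon$ in the original instance. □

The proof shows that $m=O\big(\varepsilon^{-2}(n+\log\frac1{\varepsilon\delta})\big)$ draws suffice for failure probability $\delta$. Run on such a sample, `Spread-Veto` returns, with probability at least $1-\delta$, a model that gives every claim $(T,k)$ veto power at least $|T|/n-\sqrt{k/n}-\varepsilon$ over the entire model space.
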